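# An Elementary Convergence Proof for a Smoothing Newton Method for Symmetric Tridiagonal Inverse Quadratic Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai proposed a regularized smoothing Newton method for recovering a symmetric tridiagonal quadratic pencil from noisy partial eigendata. We give an elementary proof of its convergence theorem. Under the strict feasibility condition on which the original proof relies, one inequality, used twice, replaces the level set analysis and the mountain pass theorem. Quadratic convergence is proved directly, under the original assumption that the generalized Jacobian at an accumulation point is nonsingular. The original theorem is stated for every nonempty solution set, but its proof does not cover unbounded solution sets. We show that such sets occur, and we prove by a separate argument that the iterates are bounded in this case too.

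**Keywords.** Quadratic pencil, inverse quadratic eigenvalue problem, smoothing Newton method, monotone complementarity problem.

**AMS subject classifications.** 65F18, 65K10, 90C33

## 1 Introduction

The free vibrations of a chain of $n$ unit masses, joined by springs and dampers, obey the equation

$$\ddot\chi+C\dot\chi+K\chi=0,$$

in which the damping matrix $C$ and the stiffness matrix $K$ are symmetric and tridiagonal. The modes of the chain are the eigenpairs of the pencil $Q(\lambda)=\lambda^2I+\lambda C+K$. An experiment reveals only a few of them, and only approximately. This leads to the following inverse problem.

**TriIQEP.** Among the symmetric tridiagonal, weakly diagonally dominant matrices $C$ and $K$ that have the physical sign pattern and fit the measured eigenpairs to a given tolerance, find the pair nearest to a given estimate.

Bai [1] expressed the optimality conditions of a relaxation of this problem as a nonsmooth equation $H(w)=0$, and solved it by a regularized smoothing Newton method. The main result [1, Theorems 5.7 and 5.9] has two parts.

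- If the solution set $\mathcal S$ of the optimality conditions is nonempty, then the iterates are bounded and all their accumulation points are zeros of $H$.
- If every matrix in the generalized Jacobian of $H$ at an accumulation point is nonsingular, then the iterates converge quadratically to that point. By [1, Theorem 5.11], R-regularity is sufficient for this.

The method descends from that of Qi, Sun, and Zhou [12]. H.-D. Qi [11] and Sun [14] studied regularized methods of this kind for $P_0$-functions, and obtained bounded iterates when the solution set is nonempty and bounded. The usual tools for such results are topological: the mountain pass theorem, as in Facchinei and Kanzow [3], or degree theory, as in Ravindran and Gowda [13]. For one variant of his method, Sun [14] obtained bounded iterates from solvability alone, provided that the mapping is monotone and Lipschitz continuous. That result does not apply here, since the algorithm is different and the mapping is quadratic. Huang, Sun, and Zhao [9] treated convex quadratically constrained programs by another smoothing algorithm.

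The hypothesis in [1] needs a comment. That paper asserts that the optimization problem is strictly feasible and that $\mathcal S$ is bounded, and its mountain pass argument needs the latter property. For nonempty $\mathcal S$ the two properties are equivalent (Remark 4.4), but they can fail (Example 5.1).

We first give a short proof in the whole setting covered by the original argument. The original passes through a level set theorem, a coercivity result, a uniform approximation lemma, and the mountain pass theorem, and it refers to [12] for the line search and the rate. We use the single inequality of Lemma 4.1. Applied at the origin, it shows that the residual tends to zero. Applied at a strictly feasible point, it shows that the iterates are bounded.

We then treat the remaining case, so that the theorem is proved exactly as stated, for the unchanged algorithm. This part is longer and uses Hoffman's error bound for linear systems. We know of no earlier proof for this case.

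Several ingredients are known. Testing monotonicity against a strictly feasible point is a classical device in path-following methods; see Kojima, Megiddo, Noma, and Yoshise [10] and Hotta and Yoshise [8]. Our line search, rate, and nonsingularity arguments are direct versions of those in [1, 4, 12]. The error bound in Lemma 5.2 is of the type studied by Hager and Gowda [6], and the comparison of a Newton step with a nearby multiplier comes from the analysis of stabilized SQP by Wright [15] and Hager [5]. No result of these works is assumed.

Throughout, $\|\cdot\|$ is the Euclidean norm, vector inequalities are componentwise, and $\mathbf 1$ is a vector of ones. We write $\Pi$ for the projection onto the nonnegative orthant. The generalized Jacobian $\partial H(w)$ is the convex hull of all limits of $H'(w')$ as $w'\to w$ through points of differentiability [2].

Section 2 sets up the equation and Section 3 describes the algorithm. Section 4 contains the short convergence proof. Section 5 removes strict feasibility, and Section 6 concludes.

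## 2 Problem Reformulation

Let $(\Lambda,X)$ be the measured eigendata in real form. Let $y\in\mathbb R^{4n-2}$ list the diagonal entries of $C$ and $K$ and the negatives of their subdiagonal entries, and let $y^o$ be the given estimate. The entries of $X\Lambda^2+CX\Lambda+KX$ form a vector $\mathcal Ay-g$, and the row sums of $C$ and $K$ form a vector $\mathcal By\in\mathbb R^{2n}$. For a tolerance $\delta_n>0$, the problem solved in [1] is

$$\min\ \tfrac12\|y-y^o\|^2\quad\text{s.t.}\quad f(y):=\|\mathcal Ay-g\|^2-\delta_n^2\le0,\quad \mathcal By\ge0,\quad y\ge0. \tag{1}$$

It is *strictly feasible* if some $\hat y>0$ satisfies $f(\hat y)<0$ and $\mathcal B\hat y>0$.

Put $m:=6n-1$. For $x=(y,\xi,\zeta)\in\mathbb R^{4n-2}\times\mathbb R\times\mathbb R^{2n}=\mathbb R^m$, define

$$F(x):=\big(y-y^o+\xi\nabla f(y)-\mathcal B^T\zeta,\ -f(y),\ \mathcal By\big).$$

The KKT conditions of (1) are

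$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{2}$$

Their solutions are the points $\Pi(z)$ with $z$ in

$$\mathcal S:=\{z\in\mathbb R^m: F(\Pi(z))+z-\Pi(z)=0\}.$$

Write $p_y$ for the first block of a vector $p\in\mathbb R^m$. The symmetric part of $F'(x)$ is $\mathrm{diag}(I+2\xi\mathcal A^T\mathcal A,0,0)$, so

$$p^TF'(x)p=\|p_y\|^2+2\xi\|\mathcal Ap_y\|^2. \tag{3}$$

Since $F$ is quadratic, $F(x)-F(\bar x)=F'(\frac{x+\bar x}2)(x-\bar x)$. For $\bar x=(\bar y,\bar\xi,\bar\zeta)$ we therefore have the identity, also found in [1],

$$(x-\bar x)^T\big(F(x)-F(\bar x)\big)=\|y-\bar y\|^2+(\xi+\bar\xi)\|\mathcal A(y-\bar y)\|^2. \tag{4}$$

For $w=(\varepsilon,z)\in\mathbb R\times\mathbb R^m$, let

$$\phi_i(w):=\tfrac12\Big(z_i+\sqrt{z_i^2+4\varepsilon^2}\Big),\qquad i=1,\dots,m,$$

and set

$$G(w):=F(\phi(w))+z-\phi(w)+\varepsilon z,\qquad H(w):=(\varepsilon,G(w)),\qquad \psi(w):=\|H(w)\|^2.$$

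The map $H$ is locally Lipschitz, and it is infinitely differentiable where $\varepsilon>0$. Its zeros are the points $(0,z)$ with $z\in\mathcal S$.

From now on we associate with $w$ the quantities

$$x=(y,\xi,\zeta):=\phi(w),\qquad s:=x-z,\qquad h:=\|H(w)\|.$$

They satisfy

$$x\ge0,\qquad s\ge0,\qquad x_is_i=\varepsilon^2,\qquad G(w)=F(x)+\varepsilon x-(1+\varepsilon)s. \tag{5}$$

## 3 The Regularized Smoothing Newton Method

For $\varepsilon>0$, the matrix $H'(w)$ is block lower triangular, with diagonal blocks $1$ and

$$F'(x)D+(1+\varepsilon)I-D. \tag{6}$$

Here $D=\mathrm{diag}(d_i)$ and $d_i=\partial\phi_i/\partial z_i\in(0,1)$.

**Proposition 3.1** *Let $x\ge0$, $\varepsilon\ge0$, and $d_i\in[0,1]$ for all $i$. Every null vector $p$ of the matrix (6) satisfies $d_i(1-d_i)p_i=0$ for all $i$. In particular, $H'(w)$ is nonsingular when $\varepsilon>0$.*

**Proof:** Multiplying the equation for $p$ by $(Dp)^T$ and using (3) gives $\sum_id_i(1-d_i)p_i^2\le0$. Every term of this sum is nonnegative. □

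The following is Algorithm 4.2 of [1].

**Algorithm 3.2**

**Step 0.** Choose $\delta,\tau\in(0,1)$, $\sigma\in(0,1/2)$, and $\bar\varepsilon>0$ with $\eta:=\tau\bar\varepsilon<1$. Take any $z^0\in\mathbb R^m$, and put $w^0:=(\bar\varepsilon,z^0)$ and $k:=0$.

**Step 1.** Stop if $H(w^k)=0$.

**Step 2.** Find $\Delta w^k=(\Delta\varepsilon^k,\Delta z^k)$ from

$$H(w^k)+H'(w^k)\Delta w^k=\big(\eta\min\{1,\psi(w^k)\},\,0\big). \tag{7}$$

**Step 3.** Let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with

$$\psi(w^k+t\Delta w^k)\le[1-2\sigma(1-\eta)t]\,\psi(w^k). \tag{8}$$

**Step 4.** Put $w^{k+1}:=w^k+t_k\Delta w^k$, increase $k$ by one, and return to Step 1.

We abbreviate $\psi(w^k)$ to $\psi_k$.

**Proposition 3.3** *Algorithm 3.2 produces an infinite sequence, and for all $k$,*

$$0<\eta\min\{1,\psi_k\}\le\varepsilon^k\le\bar\varepsilon, \tag{9}$$

$$\psi'(w^k)\Delta w^k\le-2(1-\eta)\psi_k. \tag{10}$$

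**Proof:** Clearly (9) holds for $k=0$. Suppose that it holds for $k$. Then the algorithm does not stop, and (7) has a unique solution by Proposition 3.1. By (7),

$$\psi'(w^k)\Delta w^k=-2\psi_k+2\eta\,\varepsilon^k\min\{1,\psi_k\}.$$

Both $\varepsilon^k$ and $\min\{1,\psi_k\}$ are at most $\sqrt{\psi_k}$. This proves (10), so (8) holds for small $t>0$. Finally, $\varepsilon^{k+1}=(1-t_k)\varepsilon^k+t_k\eta\min\{1,\psi_k\}$ and $\psi_{k+1}\le\psi_k$, which gives (9) for $k+1$. □

## 4 Convergence Analysis

The global analysis rests on one inequality.

**Lemma 4.1** *For every $u\in\mathbb R^m$ with $u\ge0$ and every $w$ with $\varepsilon\ge0$,*

$$\|y-u_y\|^2+\varepsilon\|x-u\|^2+F(u)^T(x-u)\le(1+\|u\|)\,h\,\|x-u\|+m(1+\varepsilon)\varepsilon^2. \tag{11}$$

**Proof:** By (4) and (5),

$$\|y-u_y\|^2\le(x-u)^T\big[G(w)-\varepsilon u+(1+\varepsilon)s-\varepsilon(x-u)-F(u)\big].$$

Now use $\|G(w)-\varepsilon u\|\le(1+\|u\|)h$ and $(x-u)^Ts\le x^Ts=m\varepsilon^2$. □

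Along the iteration, $\varepsilon^k$ and $G(w^k)$ are bounded. By the last equation in (5), a bound on $\{x^k\}$ therefore gives a bound on $\{s^k\}$, and hence on $\{w^k\}$.

**Lemma 4.2** *We have $\psi_k\to0$. Consequently, every accumulation point of $\{w^k\}$ is a zero of $H$.*

**Proof:** Suppose that $\psi_k$ decreases to $\psi_*>0$. By (7) and (9),

$$\varepsilon^k\ge\varepsilon^k+\Delta\varepsilon^k\ge\eta\min\{1,\psi_*\}>0.$$

Then (11) with $u=0$ bounds $\{x^k\}$, and hence $\{w^k\}$. Since $H'(w)^{-1}$ is continuous for $\varepsilon>0$, the steps $\Delta w^k$ are bounded as well. Thus all segments $[w^k,w^k+\Delta w^k]$ lie in one compact subset of $\{\varepsilon>0\}$. By (10) and Taylor's formula, there is $L>0$ such that

$$\psi(w^k+t\Delta w^k)\le[1-2(1-\eta)t]\psi_k+Lt^2\qquad(k\ge0,\ 0\le t\le1).$$

So (8) holds whenever $t\le\min\{1,\,2(1-\sigma)(1-\eta)\psi_*/L\}$. It follows that $\inf_kt_k>0$, and then (8) forces $\psi_k\to0$, a contradiction. □

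**Theorem 4.3** *If Problem (1) is strictly feasible, then the iterates of Algorithm 3.2 are bounded, and each of their accumulation points is a zero of $H$.*

**Proof:** Let $\hat y$ be strictly feasible and take $u=(\hat y,0,0)$, so that $F(u)=(\hat y-y^o,-f(\hat y),\mathcal B\hat y)$. Let $\beta>0$ be the least entry of $(-f(\hat y),\mathcal B\hat y)$. The left side of (11) is at least

$$\|y-\hat y\|^2-\|\hat y-y^o\|\,\|y-\hat y\|+\beta\|(\xi,\zeta)\|\ \ge\ \beta\|x-u\|-\tfrac14\big(\beta+\|\hat y-y^o\|\big)^2.$$

By Lemma 4.2, $(1+\|u\|)h\le\beta/2$ at all but finitely many iterates. Hence (11) bounds $\{x^k\}$, and so $\{w^k\}$. The second assertion is part of Lemma 4.2. □

The next remark is not used in any proof. It shows that Theorem 4.3 covers every case to which the argument of [1] applies.

**Remark 4.4** *Problem (1) is strictly feasible if and only if $\mathcal S$ is nonempty and bounded.* Under strict feasibility, Theorem 4.3 gives a point of $\mathcal S$, and its estimate with $\varepsilon=h=0$ bounds $\mathcal S$.

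Conversely, suppose that strict feasibility fails and that $u=(y^*,\xi^*,\zeta^*)$ solves (2). The points with $y>0$ and $\mathcal By>0$ form a nonempty, hence dense, subset of the cone $\{y\ge0:\mathcal By\ge0\}$. So $f\ge0$ on this cone, and $y^*$ minimizes $f$ there, with $f(y^*)=0$. Let $\zeta'\ge0$ be a Lagrange multiplier of $\mathcal By\ge0$ in this linearly constrained problem. Then $u+t(0,1,\zeta')$ solves (2) for every $t\ge0$, so $\mathcal S$ is unbounded.

We turn to the rate of convergence. The next two theorems do not assume strict feasibility.

**Theorem 4.5** *Let $w^*$ be an accumulation point of $\{w^k\}$ at which every $V\in\partial H(w^*)$ is nonsingular. Then $w^k\to w^*$, and*

$$\|w^{k+1}-w^*\|=O(\|w^k-w^*\|^2),\qquad \varepsilon^{k+1}=O\big((\varepsilon^k)^2\big).$$

**Proof:** By Lemma 4.2, $H(w^*)=0$ and $w^*=(0,z^*)$. Consider points $w$ near $w^*$ with $\varepsilon>0$. The matrices $H'(w)$ are bounded, and their limits as $w\to w^*$ belong to $\partial H(w^*)$. Hence $H'(w)^{-1}=O(1)$. Moreover,

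$$\phi_i(w)-\phi_i(w^*)-\phi_i'(w)(w-w^*)=O(\|w-w^*\|^2).$$

Indeed, $\phi_i$ is smooth near $w^*$ if $z_i^*\ne0$. If $z_i^*=0$, the left side vanishes by Euler's identity, since $\phi_i$ is positively homogeneous of degree one in $(\varepsilon,z_i)$. As $\phi$ is Lipschitz and $H$ is a polynomial in $(w,\phi(w))$, we obtain

$$H(w)=H'(w)(w-w^*)+O(\|w-w^*\|^2). \tag{12}$$

In particular, $\|H(w)\|$ and $\|w-w^*\|$ are each bounded by a constant multiple of the other.

For $w^k$ near $w^*$, (7) and (12) now give

$$w^k+\Delta w^k-w^*=O(\|w^k-w^*\|^2),\qquad \psi(w^k+\Delta w^k)=O(\psi_k^2).$$

So once an iterate is close enough to $w^*$, the step $t_k=1$ is accepted and the distance to $w^*$ is at least halved. By induction this holds at all later iterates, which proves convergence and the first estimate. For large $k$ we also have $\varepsilon^{k+1}=\eta\psi_k=O(\psi_{k-1}^2)=O((\varepsilon^k)^2)$. □

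For $z^*\in\mathcal S$, put $J:=F'(\Pi(z^*))$, $\mathcal I:=\{i:z_i^*>0\}$, and $\mathcal E:=\{i:z_i^*\ge0\}$. The point $z^*$ is *R-regular* if $J_{\mathcal{II}}$ is nonsingular and its Schur complement in $J_{\mathcal{EE}}$ has positive principal minors.

**Theorem 4.6** *If $z^*\in\mathcal S$ is R-regular, then every $V\in\partial H(0,z^*)$ is nonsingular.*

**Proof:** Wherever $H$ is differentiable, $G_z'$ is given by (6), with $d_i\in[0,1]$ the right derivative of $\phi_i$ in $z_i$. Taking limits and convex combinations shows that $V$ is block triangular with diagonal blocks $1$ and $JD+I-D$. Here $d_i\in[0,1]$, with $d_i=1$ on $\mathcal I$ and $d_i=0$ outside $\mathcal E$.

Let $(JD+I-D)p=0$ and $\mathcal T:=\{i:d_i=1\}$. By Proposition 3.1, $Dp$ vanishes outside $\mathcal T$, so $J_{\mathcal{TT}}p_{\mathcal T}=0$. Since $\mathcal I\subseteq\mathcal T\subseteq\mathcal E$, Schur's determinant formula gives $\det J_{\mathcal{TT}}\ne0$. Hence $Dp=0$, and $p=Dp-JDp=0$. □

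## 5 Convergence without Strict Feasibility

The stated hypothesis of [1, Theorem 5.7] is only that $\mathcal S\ne\emptyset$. Contrary to the footnote attached to that hypothesis, $\mathcal S$ can then be unbounded.

**Example 5.1** Let $n\ge2$, and prescribe the single eigenvalue $1$ with eigenvector $\delta_nn^{-1/2}\mathbf 1$. Then

$$f(y)=\frac{\delta_n^2}{n}\|\mathbf 1+C\mathbf 1+K\mathbf 1\|^2-\delta_n^2.$$

Choose $y^o>0$ with $\mathcal By^o=0$. Then $f(y^o)=0$ and $\nabla f(y^o)=(2\delta_n^2/n)\mathcal B^T\mathbf 1$. Hence $\big(y^o,\xi,(2\xi\delta_n^2/n)\mathbf 1\big)\in\mathcal S$ for every $\xi\ge0$.

In the rest of this section we assume only that $\mathcal S\ne\emptyset$, and we fix a solution $u=(y^*,\xi^*,\zeta^*)$ of (2). The idea is that the regularization contributes a term $-\rho z$ to the Newton step, and this term prevents the iterates from escaping.

We consider an iterate with large index $k$ and drop the index. By Lemma 4.2 we may assume $h\le1$. Put

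$$\rho:=\eta h^2/\varepsilon,\qquad \theta:=h^{1/4},\qquad \alpha:=\rho+\theta,\qquad \ell:=1+\|z\|,\qquad v:=y-y^*.$$

By (7) and (9), $0<\rho\le1$ and $\Delta\varepsilon=(\rho-1)\varepsilon$. Also $\varepsilon\le h$ and $\xi\le\ell$. The symbol $\lesssim$ denotes an inequality up to a positive constant factor, valid for all large $k$. These constants, and those in $O(\cdot)$, do not depend on $k$.

Write $s=(\mu,s_\xi,s_\zeta)$, and regroup the entries of $x$ and $s$ into multipliers and slacks:

$$\pi:=(\mu,\xi,\zeta),\qquad r:=(y,s_\xi,s_\zeta),\qquad \pi_ir_i=\varepsilon^2.$$

Define the fixed quantities

$$r^*:=(y^*,-f(y^*),\mathcal By^*)\ge0,\qquad R:=[\,I,\ -\nabla f(y^*),\ \mathcal B^T\,],\qquad b:=y^*-y^o.$$

Any $\bar\pi=(\bar\mu,\bar\xi,\bar\zeta)\in\mathbb R^m$ determines a comparison pair

$$\bar x:=(y^*,\bar\xi,\bar\zeta),\quad \bar s:=(\bar\mu,-f(y^*),\mathcal By^*),\quad\text{with}\quad F(\bar x)-\bar s=(b-R\bar\pi,0,0). \tag{13}$$

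We use Hoffman's bound [7] in the following form: *if $\mathcal P=\{\pi\ge0:M\pi=a\}$ is nonempty, then there is a constant $c$ such that $\mathrm{dist}(\pi,\mathcal P)\le c\|M\pi-a\|$ for all $\pi\ge0$.*

**Lemma 5.2** *If $\mathcal S\ne\emptyset$, then*

$$h\ell\lesssim\rho,\qquad \|\mathcal Av\|\lesssim h,\qquad \|v\|\lesssim\sqrt h, \tag{14}$$

$$R\pi-b=2\xi\mathcal A^T\mathcal Av+O(\|v\|+h),\qquad r-r^*=O(\|v\|+h). \tag{15}$$

**Proof:** Since $F(u)^T(x-u)=F(u)^Tx\ge0$, (11) and Young's inequality give

$$\|v\|^2+\varepsilon\|x-u\|^2\lesssim h^2/\varepsilon\lesssim1.$$

Thus $y$ is bounded, and (5) gives $\|s\|\lesssim1+\|x\|$. Hence $\varepsilon\ell\lesssim\varepsilon+\varepsilon\|x-u\|\lesssim h$, which is the first bound in (14). It follows that $F(x)-s=G(w)-\varepsilon z=O(h)$. Reading this block by block gives (15).

The polyhedron $\{\bar\pi\ge0:R\bar\pi=b,\ \bar\pi^Tr^*=0\}$ contains $(F(u)_y,\xi^*,\zeta^*)$. Let $\bar\pi$ be its point nearest to $\pi$, and put $\kappa:=\pi^Tr^*\ge0$. The pair (13) satisfies $F(\bar x)=\bar s$. By Hoffman's bound and (15),

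$$\|x-\bar x\|\lesssim\|v\|+\xi\|\mathcal Av\|+\kappa+h.$$

Moreover, $(x-\bar x)^T(s-\bar s)=(\pi-\bar\pi)^T(r-r^*)\le m\varepsilon^2-\kappa$. So (4) and $F(x)-s=O(h)$ yield

$$\|v\|^2+\xi\|\mathcal Av\|^2+\kappa\lesssim h\big(\|v\|+\xi\|\mathcal Av\|+\kappa+h\big).$$

Since $h\to0$, the term $h\kappa$ can be absorbed on the left. Young's inequality then gives

$$(1+\xi)\|\mathcal Av\|^2\lesssim\|v\|^2+\xi\|\mathcal Av\|^2\lesssim(1+\xi)h^2\lesssim h.$$

This contains the other two bounds in (14). □

Next we construct a comparison multiplier near $(1-\rho)\pi$ that vanishes where $\pi$ is small. It need not be nonnegative.

**Lemma 5.3** *If $\mathcal S\ne\emptyset$, then for all large $k$ there are vectors $\bar\pi$ and $\omega$ such that*

$$b-R\bar\pi=\mathcal A^T\omega,\qquad \|\omega\|\lesssim\rho\,\xi h,\qquad \bar\pi=(1-\rho)\pi+O(\alpha),\qquad |\bar\pi_i|\lesssim\pi_i/\theta\ \text{ for all } i.$$

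**Proof:** Let $\mathcal T:=\{i:\pi_i\ge\theta\}$, and let $\tilde\pi$ equal $\pi$ on $\mathcal T$ and zero elsewhere. Let $\mathcal L$ be the span of the columns of $R$ indexed by $\mathcal T$. By Lemma 5.2,

$$R\tilde\pi-b=2\xi\mathcal A^T\mathcal Av+O(\theta)=O(\xi h+\theta).$$

Therefore

$$\mathrm{dist}(b,\mathcal L+\mathrm{range}\,\mathcal A^T)\lesssim\theta,\qquad \mathrm{dist}(b,\mathcal L)\lesssim\xi h+\theta.$$

These distances depend only on $\mathcal T$, so they take finitely many values. Since $\theta\to0$, for large $k$ the first is zero, and the second is zero unless $\xi h$ exceeds a fixed positive constant.

Let $\omega$ be the shortest vector with $b-\mathcal A^T\omega\in\mathcal L$. It depends only on $\mathcal T$ and vanishes when $b\in\mathcal L$. Hence $\|\omega\|\lesssim(\xi h)^2\lesssim\rho\,\xi h$, by (14).

The vector $b-\mathcal A^T\omega-(1-\rho)R\tilde\pi$ lies in $\mathcal L$ and is $O(\alpha)$. As there are finitely many sets $\mathcal T$, it equals $R\pi'$ for some $\pi'=O(\alpha)$ supported on $\mathcal T$. Then $\bar\pi:=(1-\rho)\tilde\pi+\pi'$ has the required properties. □

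**Lemma 5.4** *If $\mathcal S\ne\emptyset$, then $\|\Delta z+\rho z\|\lesssim\alpha\sqrt\ell$.*

**Proof:** Take $\bar\pi$ and $\omega$ from Lemma 5.3, form the pair (13), and put $\bar z:=\bar x-\bar s$. By Lemma 5.2, $r=r^*+O(\theta)$. Hence $r^*=(1-\rho)r+O(\alpha)$, and each ratio $r_i^*/r_i$ is either zero or tends to one. Together with Lemma 5.3 this gives

$$\bar z=(1-\rho)z+O(\alpha),\qquad |\bar x_i|/x_i+|\bar s_i|/s_i\lesssim1/\theta.$$

Let $\Delta x:=\phi'(w)\Delta w$ and $\Delta s:=\Delta x-\Delta z$, and put

$$p:=x+\Delta x-\bar x,\qquad q:=s+\Delta s-\bar s.$$

Then

$$\Delta z+\rho z=p-q+O(\alpha), \tag{16}$$

so it suffices to bound $p$ and $q$.

Differentiating $x_is_i=\varepsilon^2$ gives $\Delta x_i/x_i+\Delta s_i/s_i=2(\rho-1)$. Consequently,

$$p_iq_i\le\frac{\varepsilon^2}4\Big(\frac{p_i}{x_i}+\frac{q_i}{s_i}\Big)^2=\frac{\varepsilon^2}4\Big(2\rho-\frac{\bar x_i}{x_i}-\frac{\bar s_i}{s_i}\Big)^2\lesssim\frac{\varepsilon^2}{\theta^2}\le\varepsilon\alpha^2, \tag{17}$$

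where the last step uses $\varepsilon\le\theta^4$.

The second block of the Newton equation (7) is

$$F(x)+F'(x)\Delta x-(s+\Delta s)+\varepsilon(\Delta z+\rho z)=0.$$

Because $F$ is quadratic,

$$F(x)+F'(x)\Delta x=F(\bar x)+F'(x)p-\big(2(\xi-\bar\xi)\mathcal A^T\mathcal Av,\ -\|\mathcal Av\|^2,\ 0\big).$$

Using (13), (16), and $\|\mathcal Av\|^2\lesssim h^2\lesssim\varepsilon\rho$, we obtain

$$(F'(x)+\varepsilon I)p-(1+\varepsilon)q=(\mathcal A^Te,0,0)+O(\varepsilon\alpha),\qquad e:=2(\xi-\bar\xi)\mathcal Av-\omega. \tag{18}$$

Since $\xi-\bar\xi=\rho\xi+O(\alpha)$, we have $\|e\|\lesssim\alpha(1+\xi)h\lesssim\alpha$.

Multiply (18) by $p^T$. By (3) and (17),

$$(1+\xi)\|\mathcal Ap_y\|^2+\varepsilon\|p\|^2\lesssim\varepsilon\alpha^2+\alpha(1+\xi)h\|\mathcal Ap_y\|+\varepsilon\alpha\|p\|.$$

Young's inequality and $h^2\lesssim\varepsilon$ now give

$$(1+\xi)\|\mathcal Ap_y\|^2+\varepsilon\|p\|^2\lesssim\varepsilon\alpha^2+\alpha^2(1+\xi)h^2\lesssim\varepsilon\alpha^2\ell.$$

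As $\varepsilon\xi\lesssim1$, both $\|p\|$ and $\xi\|\mathcal Ap_y\|$ are $O(\alpha\sqrt\ell)$. Since $y$ is bounded, $\|F'(x)p\|\lesssim\|p\|+\xi\|\mathcal Ap_y\|$. So (18) gives $q=O(\alpha\sqrt\ell)$ as well, and (16) completes the proof. □

We can now prove [1, Theorem 5.7] under its stated hypothesis.

**Theorem 5.5** *If $\mathcal S$ is nonempty, then the iterates of Algorithm 3.2 are bounded, and each of their accumulation points is a zero of $H$.*

**Proof:** By Lemma 4.2, only boundedness remains to be shown. We have

$$z^{k+1}=(1-t_k\rho_k)z^k+t_k(\Delta z^k+\rho_kz^k).$$

By Lemma 5.4, there is a constant $c\ge1$ such that, for all large $k$,

$$\ell_{k+1}\le(1-t_k\rho_k)\ell_k+t_k\rho_k\,c\sqrt{\ell_k}+t_k\theta_k\,c\sqrt{\ell_k}.$$

Put $M_k:=\max\{\ell_k,c^2\}$. Then $c\sqrt{\ell_k}\le M_k$, so $M_{k+1}\le(1+t_k\theta_k)M_k$ for large $k$.

Since $\theta_k=\psi_k^{1/8}$, the line search condition (8) implies

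$$\theta_{k+1}\le\big[1-\tfrac14\sigma(1-\eta)t_k\big]\theta_k.$$

Summing over $k$ gives $\sum_kt_k\theta_k<\infty$. Hence $\{M_k\}$ is bounded, and so is $\{w^k\}$. □

## 6 Concluding Remarks

For strictly feasible problems, the global convergence of Bai's method follows from inequality (11) and the standard line search argument. Without strict feasibility, the iterates remain bounded whenever a KKT point exists. Under the same assumption, Lemma 5.2 shows that the smoothed iterates $y^k$ converge to the solution of (1), so the corresponding damping and stiffness matrices converge with no nonsingularity hypothesis. We have not determined whether the multipliers converge when they are not unique.

The proofs of the theorems use no special property of $\mathcal A$ or $\mathcal B$. They therefore apply to any structured inverse eigenvalue problem that can be written in the form (1).
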